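# On the Round Complexity of Efficiency-Optimal Markov Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—A reversible random walk on a graph is Peskun-optimal, or efficiency-optimal, if no other reversible walk with the same stationary distribution makes every move at least as likely. Lee and Eun gave distributed algorithms that improve the Metropolis-Hastings (MH) walk until it has this property. We ask how quickly any algorithm can do so in the LOCAL model (unique identifiers, unbounded messages, exact arithmetic), with the target distribution known up to normalization. For $n$ nodes and maximum degree $\Delta$, we prove that every deterministic algorithm needs $\Omega(\min\{\log\Delta,\sqrt{\log n}\}+\log^* n)$ rounds, even on trees with targets arbitrarily close to uniform. We then give a deterministic algorithm that takes $O(\log\Delta+\log^* n)$ rounds for every graph, target, and initial irreducible reversible chain, and that never makes a move less likely. The lower bound is thus tight on general graphs when $\Delta\le 2^{\sqrt{\log n}}$, and we show that it is tight on trees for every $\Delta$. In contrast, the synchronous algorithm of Lee and Eun can take $n-2$ iterations. Our algorithm also finds a maximal edge packing for arbitrary node weights, and hence a 2-approximate minimum-weight vertex cover, with an exponentially smaller dependence on $\Delta$ than the earlier $O(\Delta+\log^* n)$ bound.**

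## I. Introduction

**Motivation:** The MH algorithm gives a random walk a prescribed stationary distribution by rejecting some of its moves. Lee and Eun [1] observed that many of these rejections are unnecessary. If two adjacent nodes both have self-transitions, they can shift probability onto their common edge without affecting the stationary distribution. The new chain is better in the Peskun ordering [2], so neither the asymptotic variance of any time average nor Kemeny's constant increases. They proved that a chain is Peskun-optimal exactly when no such edge remains, and proposed a *progressive emptying* algorithm that reaches this state by local communication.

This algorithm stops after six iterations on a network of 4941 nodes [1], but no general bound on its running time is given there. An asynchronous version is shown to need $O(|\mathcal E|\log|\mathcal E|)$ single-edge updates in expectation. The running time matters because the computation has to be repeated whenever the target changes. We therefore ask for the smallest number of communication rounds in which *any* algorithm can reach Peskun-optimality.

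**Related Work:** The task is equivalent to finding a maximal edge packing, that is, a maximal fractional matching with arbitrary node capacities. Under this equivalence, progressive emptying becomes the update rule of Khuller, Vishkin and Young [3]. A maximal edge packing can be found in $O(\Delta+\log^* n)$ rounds by the method of [4], or in $O(\Delta+\log^* W)$ rounds for integer capacities up to $W$ [5]. Göös, Hirvonen and Suomela [6] showed that linear dependence on $\Delta$ is necessary, even for unit capacities, if the running time must be independent of $n$. For general capacities, a Ramsey argument rules out running times that depend on $\Delta$ alone [7]. When dependence on $n$ is allowed, the bound $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$ of [8] applies, which leaves an exponential gap in $\Delta$.

Faster algorithms are known for related tasks. Packings that are maximal up to a constant relative error take $O(\log\Delta/\log\log\Delta)$ rounds [9]. A 2-approximate weighted vertex cover takes $O(\log n)$ rounds, either with randomization [10] or deterministically for polynomially bounded weights [9]. Integral maximal matching, which covers only the case of equal capacities, was recently solved in $O(\log n\,(\log\log n)^2)$ deterministic rounds [11]. The lower bounds for that problem [12], [13] concern integral solutions and do not apply to packings. In particular, maximal matching has no algorithm with $o(\Delta)+O(\log^* n)$ rounds [12].

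**Contributions:** We first show that, for a suitably perturbed target on a tree, any $r$-round algorithm must leave a self-transition within distance $r$ of every node. The nodes with self-transitions in a Peskun-optimal output then form a ruling set. Together with known bounds for ruling sets and colorings [14]–[16], this gives the deterministic lower bound $\Omega(\min\{\log\Delta,\sqrt{\log n}\}+\log^* n)$.

We then turn this obstacle into an algorithm. It selects a ruling set first, removes self-transitions only approximately, and sends the remaining errors to the ruling set. The main step is to construct, in $O(\log\Delta)$ rounds after an initial coloring, a ruling set toward which errors grow by only a factor $\Delta^{O(1)}$. The algorithm takes $O(\log\Delta+\log^* n)$ rounds in total. This settles the deterministic complexity on general graphs with $\Delta\le2^{\sqrt{\log n}}$, and a variant settles it on all trees. Finally, we show that progressive emptying from the MH chain takes exactly $n-2$ iterations in the worst case, and can take $(n-1)/3$ iterations for the uniform target.

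## II. Preliminaries

Let $G=(\mathcal N,\mathcal E)$ be a connected graph with $n\ge2$ nodes and degrees $d_i\le\Delta$, where $\Delta\ge2$. Logarithms are to base two, and $\log^*$ is the iterated logarithm. Node $i$ holds a weight $w_i>0$, and the target is $\pi_i=w_i/\sum_jw_j$. A *chain on $G$* is a stochastic matrix $\mathbf P$ with $P_{ij}=0$ for distinct non-adjacent $i,j$. It is *reversible* if $w_iP_{ij}=w_jP_{ji}$ for all $i,j$. By the MH chain we mean the one with simple random walk proposals:

$$P^{\mathsf{mh}}_{ij}=\frac1{w_i}\min\Big\{\frac{w_i}{d_i},\frac{w_j}{d_j}\Big\},\qquad (i,j)\in\mathcal E. \tag{1}$$

*Definition 1:* [1], [2] We write $\mathbf P\preceq\tilde{\mathbf P}$ if $P_{ij}\le\tilde P_{ij}$ for all $i\ne j$. An irreducible reversible chain $\mathbf P$ on $G$ is *Peskun-optimal* if no other such chain $\tilde{\mathbf P}$ satisfies $\mathbf P\preceq\tilde{\mathbf P}$. □

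Following [1], we call an edge $(i,j)$ *fat* if $P_{ii}P_{jj}>0$.

*Lemma 1:* [1, Lemma 3] An irreducible reversible chain on $G$ is Peskun-optimal if and only if it has no fat edge. □

The standing assumption of [1] that $G$ is non-bipartite plays no role in this lemma. We omit it and return to it in Remark 2.

We use the LOCAL model [15]. Each node knows $n$, $\Delta$, its weight, and a unique identifier of $O(\log n)$ bits. As in the MH algorithm, the normalizing constant is not given. In a round, each node exchanges messages of any size with its neighbors and performs exact computations. After $r$ rounds it outputs its row of $\mathbf P$, which can depend only on the inputs within distance $r$.

Our algorithm also receives the rows of an irreducible reversible chain $\mathbf P_0$ and returns $\mathbf P\succeq\mathbf P_0$. Our lower bound allows any Peskun-optimal output. It therefore also covers algorithms that start from (1), which can be computed in one round.

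*Definition 2:* A *$(2,\beta)$-ruling set* is an independent set that has a member within distance $\beta$ of every node. □

*Lemma 2:* (a) [14, Theorem 1.5 with $\alpha=0$, $c=1$] Let $\lambda$ be the largest integer with $\binom{\lambda+\beta}{\beta}<\Delta$. On $n$-node trees of maximum degree $\Delta$, computing a $(2,\beta)$-ruling set takes $\Omega(\min\{\lambda,\log_\Delta n\}-\beta)$ rounds deterministically. With failure probability at most $1/n$, it takes $\Omega(\min\{\lambda,\log_\Delta\log n\}-\beta)$ rounds.

(b) [15], [16] Properly 3-coloring an $n$-node path takes $\Omega(\log^* n)$ rounds, even with failure probability $1/n$. □

## III. Improving Reversible Chains: A Packing Perspective

For a function $x$ on the edges, let $x(i)$ denote its sum over the edges incident to $i$.

*Definition 3:* Given capacities $s_i\ge0$, an *edge packing* is a function $x:\mathcal E\to[0,\infty)$ with $x(i)\le s_i$ for all $i$. It is *maximal* if every edge has an endpoint $i$ with $x(i)=s_i$. □

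*Lemma 3:* Let $\mathbf P_0$ be an irreducible reversible chain on $G$, and put $s_i=w_iP_0(i,i)$. The formulas

$$P_{ij}=P_0(i,j)+\frac{x_{ij}}{w_i}\ \text{ for }(i,j)\in\mathcal E,\qquad P_{ii}=\frac{s_i-x(i)}{w_i} \tag{2}$$

give an order-preserving bijection between edge packings $x$ and reversible chains $\mathbf P\succeq\mathbf P_0$ on $G$. Moreover, $\mathbf P$ is Peskun-optimal if and only if $x$ is maximal. □

*Proof:* Reversibility of $\mathbf P$ is equivalent to $x_{ij}=x_{ji}$, domination of $\mathbf P_0$ to $x\ge0$, and $P_{ii}\ge0$ to $x(i)\le s_i$. Irreducibility is inherited from $\mathbf P_0$. The last claim follows from Lemma 1. ■

We adopt the water-tank language of [1]. The *level* of node $i$ is $s_i-x(i)$, and the node is *empty* when its level is zero. To *drain* an amount through an edge is to increase $x$ on that edge by this amount. In one iteration of progressive emptying [1, Algorithm 1], each endpoint of a fat edge *offers* its level divided by its number of non-empty neighbors. Each fat edge then drains the smaller of its two offers.

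It is easy to bring one endpoint of every edge *close* to empty. The next lemma is essentially due to Ben-Basat, Even, Kawarabayashi and Schwartzman [9]. We include a short proof of the form that we need.

*Lemma 4:* For capacities $c_i>0$ and $\varepsilon\in(0,1)$, one can deterministically compute in $O(\log\Delta+\log(1/\varepsilon))$ rounds a packing $y$ such that every edge has an endpoint $i$ with $c_i-y(i)\le\varepsilon c_i$. During the computation, $y$ remains a packing and never decreases. □

*Proof:* Start from $y=0$ and write $\rho_i=c_i-y(i)$. An edge is *live* while both endpoints satisfy $\rho_i>\varepsilon c_i$. Edge $(i,j)$ holds a bid, initially $\min\{c_i,c_j\}/(2\Delta)$. Let $B_i$ be the sum of the live bids at $i$, and call $i$ *busy* if $B_i>\rho_i/8$. In each iteration, every live edge drains its bid. It then halves the bid if either endpoint was busy, and doubles it otherwise.

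We claim that $B_i\le\rho_i/2$ always holds. This is true initially. If it holds before an iteration, then the new level satisfies $\rho_i'\ge\rho_i/2$. The new sum of bids is at most $B_i/2$ for a busy node and at most $2B_i$ for any other node. In both cases it is at most $\rho_i/4\le\rho_i'/2$. This proves the claim, and with it feasibility.

A busy node has a live edge and loses at least one eighth of its level. Hence each node is busy at most $L=\lceil\log_{8/7}(1/\varepsilon)\rceil$ times. If an edge is live after $k$ iterations, its bid has therefore been multiplied by at least $2^{k-4L}$. By the claim, this factor is at most $\Delta$. Thus $k\le4L+\log\Delta$. ■

No choice of $\varepsilon$ guarantees a Peskun-optimal chain, since Lemma 1 requires levels that are exactly zero. The next section determines the cost of this requirement.

## IV. Main Results

### A. Revisiting Self-Transitions: A Lower Bound

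On a bipartite graph, the stationary flow leaving one side equals the flow leaving the other. If the weight of one node changes, some self-transition must compensate, and it must do so at a node that can see the change. This observation is related to the argument of [7] and the propagation principle of [6]. We use it to extract a ruling set from an arbitrary algorithm.

*Lemma 5:* Consider any deterministic $r$-round algorithm on a bipartite graph $G$. Fix a node $v$ and all inputs other than $w_v$. There is at most one value of $w_v$ for which the output is a reversible chain on $G$ with $P_{ii}=0$ for every $i$ within distance $r$ of $v$. □

*Proof:* Let $\sigma_i=\pm1$ according to the side of $i$, and let $B$ be the ball of radius $r$ around $v$. For a reversible chain on $G$,

$$\sum_{i}\sigma_iw_i(1-P_{ii})=\sum_{(i,j)\in\mathcal E}(\sigma_i+\sigma_j)\,w_iP_{ij}=0.$$

If $P_{ii}=0$ throughout $B$, this gives

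$$\sigma_vw_v=-\sum_{i\in B\setminus\{v\}}\sigma_iw_i-\sum_{i\notin B}\sigma_iw_i(1-P_{ii}).$$

The outputs of nodes outside $B$ do not depend on $w_v$, so neither does the right-hand side. ■

*Theorem 1 (Lower bound):* Let $\eta>0$. Suppose that an algorithm outputs a Peskun-optimal chain in $r$ rounds on every $n$-node tree with degrees at most $\Delta$ and weights in $[1,1+\eta]$. If the algorithm is deterministic, then

$$r=\Omega\big(\min\{\log\Delta,\sqrt{\log n}\}+\log^* n\big).$$

If it is randomized and fails with probability at most $1/(2n)$, then the same bound holds with $\sqrt{\log\log n}$ in place of $\sqrt{\log n}$. The implied constants do not depend on $\eta$. □

*Proof:* We may assume $r\ge1$. We first obtain an $r$-round algorithm for $(2,r)$-ruling sets on unweighted trees. The nodes choose their own weights from a set $W\subset[1,1+\eta]$ of $M$ values, run the given algorithm, and output $Z=\{i:P_{ii}>0\}$. Whenever the run succeeds, $Z$ is independent by Lemma 1.

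In the deterministic case, consider all pairs consisting of an input tree, with its identifiers and port numbers, and a node $v$ of that tree. There are finitely many pairs, and we take $M$ larger than their number. Assign to every possible identifier an independent uniform weight from $W$. For a fixed pair, condition on all weights except that of $v$. By Lemma 5, the probability that $Z$ misses the radius-$r$ ball around $v$ is at most $1/M$. Hence some assignment works for all pairs simultaneously. Making this assignment part of the algorithm gives a deterministic ruling set algorithm.

In the randomized case, take $M=2n^2$ and let each node draw its weight independently and uniformly. Lemma 5 applies after conditioning on the random bits of the given algorithm. Thus the probability that the run succeeds and $Z$ misses some radius-$r$ ball is at most $n/M$. The total failure probability is at most $1/n$.

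We now apply Lemma 2. In the deterministic case, let $\Delta'=\min\{\Delta,2^{\lfloor\sqrt{\log n}\rfloor}\}$, so that $\log_{\Delta'}n\ge\log\Delta'$. We claim that $r=\Omega(\log\Delta')$. This is clear if $r\ge\frac14\log\Delta'$. Otherwise, use Lemma 2(a) with degree $\Delta'$ and $\beta=r$. Since $\binom{k+r}{r}<2^{k+r}$ for all $k\ge0$, we have

$$\lambda\ge\lfloor\log\Delta'\rfloor-r\ge\tfrac12\log\Delta',$$

and the claim follows. The randomized case is identical with $\Delta'=\min\{\Delta,2^{\lfloor\sqrt{\log\log n}\rfloor}\}$.

Finally, deleting a $(2,r)$-ruling set from a path leaves segments of at most $2r$ nodes. These can be 2-colored in $O(r)$ rounds, and the ruling set receives a third color. Lemma 2(b) gives $r=\Omega(\log^* n)$. ■

*Remark 1:* The deterministic argument uses a grid of $2^{O(n\log n)}$ possible weights. The randomized bound, which also applies to deterministic algorithms, uses only $2n^2$ values. Neither is a statement about the exactly uniform target. □

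*Remark 2:* For $\Delta\ge3$, the deterministic bound also holds for algorithms that are required to work only on non-bipartite graphs. Consider a tree with $n-2$ nodes. If its diameter is at most $2r+3$, the nodes can learn the whole tree and solve the problem in $O(r)$ rounds. Otherwise, run the given algorithm. For each edge, some leaf is at distance more than $r+1$ from both endpoints. Attaching a triangle at that leaf gives a valid input without changing their outputs. Hence their rows are valid and satisfy detailed balance, and the edge is not fat. Being a bridge, it also has positive transition probability. This yields an $O(r)$-round algorithm for trees, to which Theorem 1 applies. □

### B. A Distributed Algorithm for Achieving the Lower Bound

The proof of Theorem 1 suggests choosing in advance the nodes that will absorb imbalances. We call them *sinks*. We withhold a reserve on every edge and at every sink, and apply Lemma 4 to what remains. A node left nearly empty is then made exactly empty by adding and subtracting small amounts along paths to the sinks.

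For this to take $O(\log\Delta)$ rounds, Lemma 4 can only be used with $\varepsilon=\Delta^{-O(1)}$. The errors must therefore grow by at most a factor $\Delta^{O(1)}$ on their way. The classical bit-by-bit ruling set algorithm [17] does not ensure this, since each of its $O(\log\Delta)$ steps may concentrate errors by a factor of order $\Delta$.

The next lemma limits the factor to a constant per step. It combines bit-by-bit elimination with Kuhn's defective color reduction [18]. The color reductions are pipelined so that they cost only a constant number of rounds per phase.

*Lemma 6:* Let $H$ be a graph with degrees at most $D$, where $D\ge2$, that is properly colored with $D^{O(1)}$ colors. In $O(\log D)$ rounds one can deterministically compute sets

$$V(H)=S_0\supseteq S_1\supseteq\dots\supseteq S_T=I,\qquad T=16(\lfloor\log D\rfloor+1),$$

and, for each $i\in S_{\tau-1}\setminus S_\tau$, a non-empty set $R(i)\subseteq S_\tau$ of neighbors of $i$, such that $I$ is independent and

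$$\sum_{i\in S_{\tau-1}\setminus S_\tau:\ j\in R(i)}\frac1{|R(i)|}\le32\qquad\text{for all }1\le\tau\le T,\ j\in S_\tau. \tag{3}$$

□

*Proof:* We say that the nodes of $S_{\tau-1}\setminus S_\tau$ *retire* in step $\tau$. The steps are grouped into phases $p=0,\dots,\lfloor\log D\rfloor$ of 16 steps each. Let $A_p$ be the set of survivors at the start of phase $p$, and let $D_p=D/2^p$. We maintain the invariant that $H[A_p]$ has degrees at most $D_p$. For $p\le0$ we put $A_p=V(H)$, so the invariant holds there. After the last phase the bound is below one, and the survivors are independent.

*One phase.* Suppose that $A_p$ has an 8-bit coloring in which each node shares its color with at most $D_p/4$ neighbors. We perform one step for each bit position and each value $\sigma\in\{0,1\}$. In that step, a survivor $i$ whose bit is $\sigma$ retires if it has at least $D_p/32$ surviving neighbors whose bit is $1-\sigma$. These neighbors form $R(i)$, and none of them retires in the same step. The sum in (3) has at most $D_p$ terms, each at most $32/D_p$, so (3) holds.

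After the phase, each survivor differs in any given bit from fewer than $D_p/32$ surviving neighbors. Its degree is therefore at most $D_p/4+8D_p/32=D_{p+1}$, as required.

*One color reduction.* Let $q$ be a power of two. Suppose that a graph with degrees at most $D'$ is colored, not necessarily properly, with $q^4$ colors. Identify the colors with the polynomials of degree at most three over $\mathbb F_q$, and let $f_i$ be the color of $i$. Distinct polynomials agree at no more than three points. Hence $i$ can choose $a\in\mathbb F_q$ such that at most $3D'/q$ neighbors $j$ satisfy both $f_j\ne f_i$ and $f_j(a)=f_i(a)$. It takes the new color $(a,f_i(a))$. In one round, the palette shrinks to $q^2$ colors, and each node gains at most $3D'/q$ neighbors of its own color.

*The pipeline.* Put $q_h=16^{2^{h-1}}$, so that $q_{h+1}^2=q_h^4$ and $q_h\ge16^h$. Let $J=O(\log D)$ be the least positive integer for which $q_J^4$ is at least the size of the given palette. For each phase $p$, start from a separate copy of the proper coloring and apply the reductions with $q=q_J,\dots,q_1$, in this order. The reduction with $q_h$ is performed on $H[A_{p-h+1}]$ at the start of phase $p-h+1$. To allow this, we precede phase 0 by $J-1$ phases in which no node retires.

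The sets $A_p$ are nested, so every node has the color it needs for its next reduction. At the start of phase $p$, the corresponding copy has $q_1^2=2^8$ colors. By the invariant for phases up to $p$, each node shares its color with at most

$$\sum_{h=1}^J\frac{3D_{p-h+1}}{q_h}\le3D_p\sum_{h\ge1}\frac{2^{h-1}}{16^h}=\frac{3D_p}{14}<\frac{D_p}4$$

neighbors. This is the coloring that phase $p$ requires. The reductions scheduled at the start of any one phase act on different copies and run in parallel. Every phase thus takes $O(1)$ rounds, and there are $O(\log D)$ phases. ■

Algorithm 1 gives the complete procedure. Its second stage deals with arbitrary targets, for which neighboring levels may differ by any factor. We write $K=4\Delta$.

---

**Algorithm 1** Emptying with Reserves (capacities $s_i\ge0$, initially $x=0$)

1. **Color.** Use Linial's algorithm [15] to compute a coloring $\chi$ with $O(\Delta^4)$ colors in which distinct nodes within distance two have different colors.

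2. **Equalize.** For each bit position of $\chi$ and each $\sigma\in\{0,1\}$ in turn, do the following. Every non-empty node $i$ with bit $\sigma$ looks for a non-empty neighbor $j$ with bit $1-\sigma$ and $s_j\ge2\Delta s_i$. If there is one, it drains its entire level through the edge to one such $j$. At the end, let $G'$ be the subgraph induced by the non-empty nodes, and let $t_i$ be their levels. The remaining stages run on $G'$.

3. **Choose sinks.** Give node $i$ the class $\ell_i=\lfloor\log_Kt_i\rfloor$. Let $H$ join distinct nodes of the same class that are within distance two in $G'$. For each edge of $H$, fix a *route* of one or two edges in $G'$. Apply Lemma 6 to $H$ with $D=\Delta^2$ and the coloring $\chi$. The nodes of $I$ are the sinks.

4. **Reserve and drain.** Put $b_{ij}=\min\{t_i,t_j\}/K$ on each edge of $G'$, and let
$$c_i=\begin{cases}t_i-b(i),&i\notin I,\\ t_i-2b(i),&i\in I,\end{cases}\qquad\quad \varepsilon=\frac1{2\Delta K^3\,33^T}.$$
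Drain the packing $y$ given by Lemma 4. Let $U=\{i\notin I:c_i-y(i)\le\varepsilon c_i\}$. Put $\delta_i=c_i-y(i)$ for $i\in U$, and $\delta_i=0$ otherwise.

5. **Settle.** Initialize auxiliary variables $z_e=0$ and $g_i=\delta_i$. For $\tau=1,\dots,T$, each node $i$ that retires in step $\tau$ puts $u=g_i/|R(i)|$, does the following for every $j\in R(i)$, and then sets $g_i=0$.
   - If the route is the edge $(i,j)$, add $u$ to $z_{ij}$ and subtract $u$ from $g_j$.
   - If the route is $i,h,j$, add $u$ to $z_{ih}$, subtract $u$ from $z_{hj}$, and add $u$ to $g_j$.

   After step $T$, drain $b_e+z_e$ through every edge $e$ of $G'$.

6. **Close.** For $k=0,1,2$ in turn, each sink $i$ with $\ell_i\equiv k\pmod3$ collects the levels of its neighbors. It processes its edges one by one, draining through each the smaller of the two current levels, and reports the results.

---

*Theorem 2 (Properties of Algorithm 1):* On every graph with degrees at most $\Delta$ and for all capacities $s_i\ge0$, Algorithm 1 computes a maximal edge packing in $O(\log\Delta+\log^* n)$ rounds. Throughout the run, $x$ is a packing and never decreases. Consequently, for every irreducible reversible $\mathbf P_0$, the chains given by (2) are reversible and non-decreasing in the Peskun ordering, and the final chain is Peskun-optimal. □

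*Proof:* We first consider Stage 2. A node initiates a drain at most once. The drains initiated by the neighbors of $j$ therefore remove at most $\Delta\cdot s_j/(2\Delta)=s_j/2$ from $j$. No node initiates a drain and is chosen by a neighbor in the same step. Thus the stage is feasible, and $s_i/2\le t_i\le s_i$ for every node of $G'$.

Two adjacent nodes $i,j$ of $G'$ differ in some bit of $\chi$. If $s_j\ge2\Delta s_i$, then $i$ would have emptied itself in the corresponding step. Hence $s_j<2\Delta s_i$, and so

$$t_j<Kt_i\quad\text{and}\quad|\ell_i-\ell_j|\le1\qquad\text{for all adjacent }i,j\text{ in }G'. \tag{4}$$

The graph $H$ has degrees at most $\Delta^2$ and is properly colored by $\chi$, so Lemma 6 applies. Since $b(i)\le t_i/4$, we have $c_i\ge t_i/2>0$, and Lemma 4 applies as well.

We next bound the corrections in Stage 5. We claim that after step $\tau$,

$$|g_i|\le33^\tau\varepsilon K^{\ell_i+1}\qquad\text{for all }i. \tag{5}$$

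For $\tau=0$ this follows from $\delta_i\le\varepsilon t_i$. Amounts pass only between nodes of the same class, so (3) shows that a step multiplies the bound by at most $1+32$. This proves (5).

Fix an edge $e=(i,j)$ of $G'$. It lies on fewer than $2\Delta$ paths of length at most two. Each route is used at most once, when the first of its ends retires. A route containing $e$ has $i$ or $j$ as one of its ends. By (4), the class $\ell$ of its ends therefore satisfies $K^{\ell+1}\le K^2\min\{t_i,t_j\}$. It follows from (5) that

$$|z_e|\le2\Delta\cdot33^T\varepsilon K^2\min\{t_i,t_j\}=b_e.$$

The amount drained through $e$ in Stage 5 thus lies in $[0,2b_e]$.

We now determine the resulting levels. Each step of Stage 5 preserves the identity

$$z(i)+g_i=\delta_i\qquad\text{for all }i.$$

Indeed, the changes in $z(\cdot)$ and $g$ cancel at the ends of the routes, and the two changes in $z$ cancel at a middle node. A retired node belongs to no later set $R(\cdot)$, so its value of $g$ stays zero. At the end, therefore, $z(i)=\delta_i$ for every $i\notin I$. In Stages 4 and 5, such a node loses

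$$y(i)+b(i)+\delta_i\le c_i+b(i)=t_i,$$

with equality if $i\in U$. A sink loses at most $c_i+2b(i)=t_i$. Hence $x$ is still a packing, and every node of $U$ is exactly empty.

By Lemma 4, every edge of $G'$ has an endpoint in $U\cup I$. Every other edge of $G$ has had an empty endpoint since Stage 2. Thus each remaining fat edge is an edge of $G'$ incident to a sink.

Suppose that two sinks that act simultaneously in Stage 6 were within distance two in $G'$. Their classes would be congruent modulo three and, by (4), would differ by at most two. They would then have the same class and be adjacent in $H$, contrary to the independence of $I$. So simultaneous sinks work on node-disjoint stars, and Stage 6 is feasible. It leaves an empty endpoint on every edge it processes. The final packing is therefore maximal.

Stage 1 takes $O(\log^* n)$ rounds. Stages 2, 3 and 5 take $O(\log\Delta)$ rounds, since a round on $H$ can be simulated by two rounds on $G$. Stage 4 takes $O(\log\Delta)$ rounds because $\log(1/\varepsilon)=O(T+\log\Delta)=O(\log\Delta)$. Stage 6 takes $O(1)$ rounds. The statements about chains follow from Lemma 3. ■

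*Remark 3:* The coloring $\chi$ does not depend on the target. If the target changes, the current chain can serve as an MH proposal matrix, as suggested in [1]. Stages 2–6 then restore Peskun-optimality in $O(\log\Delta)$ rounds, independently of $n$. □

*Remark 4:* The empty nodes of a maximal packing form a vertex cover of weight at most $2\sum_ex_e$, while every vertex cover has weight at least $\sum_ex_e$ [19]. Theorem 2 thus gives a deterministic 2-approximation of minimum-weight vertex cover in $O(\log\Delta+\log^* n)$ rounds, with no dependence on the weights. □

For trees of large degree, we combine Algorithm 1 with a peeling procedure of the rake-and-compress type used in [20]. This shows that the term $\sqrt{\log n}$ in Theorem 1 cannot be improved on trees.

*Theorem 3 (Tight bounds):* The deterministic round complexity of reaching Peskun-optimality for arbitrary targets is

$$\Theta\big(\min\{\log\Delta,\sqrt{\log n}\}+\log^* n\big)$$

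on trees, for every $\Delta\ge2$. On general graphs it is $\Theta(\log\Delta+\log^* n)$ whenever $2\le\Delta\le2^{\sqrt{\log n}}$. □

*Proof:* In view of Theorems 1 and 2, it remains to find a maximal packing on a tree in $O(\sqrt{\log n})$ rounds. Let $k=2^{\lceil\sqrt{\log n}\rceil+2}$. Starting from the whole tree, we repeat the following pass on the remaining forest. Call a node *high* if its degree at the start of the pass exceeds $k$. Move all edges with no high endpoint into a set $\mathcal E_0$. Then remove all edges incident to a leaf of what remains. These leaf edges form node-disjoint stars, which we process at once as in Stage 6. A pass takes $O(1)$ rounds.

Suppose that a pass starts with $m$ edges and $h\le2m/k$ high nodes. Let it end with $m'$ edges and $a$ non-isolated nodes that are not high. Each of these $a$ nodes has at least two remaining neighbors, all of them high. Since the remaining graph is a forest,

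$$2a\le m'\le a+h.$$

Hence $m'\le2h\le4m/k$, and no edge remains after $\lceil\sqrt{\log n}\rceil$ passes.

When a node first contributes an edge to $\mathcal E_0$, it has at most $k$ edges left. Thus $\mathcal E_0$ has degrees at most $k$. We run Algorithm 1 on $\mathcal E_0$, with the current levels as capacities, in $O(\log k+\log^* n)=O(\sqrt{\log n})$ rounds. Since levels never rise, every edge now has an empty endpoint. ■

## V. Analytical Evaluation

We now compare these bounds with progressive emptying, using instances on which its number of iterations can be computed exactly. We count the iterations that change the chain, and we assume exact arithmetic.

*Theorem 4:* Started from the MH chain (1), progressive emptying stops within $n-2$ iterations. It takes

(a) exactly $n-2$ iterations on the path $1,\dots,n$ with $w_i=(2n)^i$;

(b) exactly $n-2$ iterations on the complete graph, for every target with distinct entries;

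(c) exactly $(n-1)/3$ iterations for the uniform target on some non-bipartite graph with $n=3q+1$ nodes, for every odd $q\ge3$. □

*Proof:* By (1), the MH chain is the result of one iteration from the levels $w_i$. In every iteration, a node making the smallest offer becomes empty, and a fat edge needs two non-empty nodes. There are therefore at most $n-1$ iterations from the levels $w_i$, and at most $n-2$ from the MH chain. Below, $s_i$ and $s_i'$ denote the levels before and after an iteration.

(a) Suppose that the non-empty nodes are $k,\dots,n$, where $k<n$, and that $s_{i+1}\ge\theta s_i$ for $k\le i<n$, where $\theta>2$. The offer of $i$ lies in $[s_i/2,s_i]$, so edge $(i,i+1)$ drains the offer of $i$. Node $k$ becomes empty, while

$$s'_{i+1}\ge\frac{s_{i+1}}2-s_i\ge(\theta-2)\frac{s_i}2>0\qquad(k\le i<n).$$

Also $s_i'\le s_i/2$ for $k<i<n$. Exactly one node has become empty, and consecutive positive levels now have ratio at least $\theta-2$. Starting from $\theta=2n$, the argument applies to all $n-1$ iterations from the levels $w_i$.

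(b) Suppose that the fat edges form a clique on $m+1$ nodes with distinct levels. Summing over the nodes $j$ of the clique, we have

$$s_i'=s_i-\frac1m\sum_{j\ne i}\min\{s_i,s_j\}=\frac1m\sum_j\max\{s_i-s_j,0\}.$$

This vanishes only at the lowest node and preserves the strict order of the levels. Thus exactly one node becomes empty per iteration.

(c) Take a clique $\{v_0,\dots,v_q\}$, a clique $\{u_1,\dots,u_q\}$, and $q$ further nodes, each adjacent exactly to $u_1,\dots,u_q$. For $0\le i\le(q-1)/2$, join $v_i$ to $u_1,\dots,u_i$, and join $v_{q-i}$ to $u_{i+1},\dots,u_q$. Then each $v_i$ has degree $q+i$, and each $u_j$ has the maximum degree $d=(5q-1)/2$.

For the uniform target, the MH chain has no self-transition at any $u_j$. It leaves $v_i$ with probability

$$p_i=\frac i{q+i}+\sum_{j=i+1}^q\frac1{q+j}+\frac id.$$

Since $2q<d<4q$, we have $p_q=\frac12+\frac qd<1$ and

$$p_{i+1}-p_i=\frac1d-\frac{i}{(q+i)(q+i+1)}\ge\frac1d-\frac1{4q}>0.$$

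The fat edges therefore form a clique on $q+1$ nodes with distinct levels. By the argument for (b), exactly $q$ iterations follow. ■

Algorithm 1 takes $O(\log^* n)$ rounds on instance (a), and $O(\log n)$ rounds on instances (b) and (c). This comparison is asymptotic. Our constants are large, and we do not claim a speedup on the networks tested in [1]. One can also run progressive emptying for $O(\log\Delta)$ iterations first and pass its output to Algorithm 1, without changing the bound of Theorem 2.

## VI. Conclusion

We have determined the deterministic round complexity of Peskun-optimality in the LOCAL model on all trees, and on general graphs with $\Delta\le2^{\sqrt{\log n}}$. Both bounds come from the nodes that keep their self-transitions. On trees with suitably perturbed targets, these nodes must form a ruling set. Conversely, a ruling set that spreads errors evenly is enough to turn approximate emptying into exact optimality on any graph. The resulting algorithm keeps the reversibility and monotone improvement of progressive emptying, and reduces the worst case from $n-2$ iterations to $O(\log\Delta+\log^* n)$ rounds. Our bounds do not meet on general graphs of larger degree, and we do not know whether the same running time is possible with short messages.
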